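# On the Minimax Gap of Non-Rectangular Robust MDPs: Convexity Gives the Sharp Rate $H^{1/4}$

Claude

*Autonomous unpublished manuscript*

## Abstract

When an ambiguity set couples transition probabilities across states, a robust Markov decision process generally satisfies neither a dynamic programming principle nor a minimax theorem. We determine by how much the minimax theorem can fail when a history-dependent controller faces a time-homogeneous adversary. Let $H=1/(1-\gamma)$ be the effective horizon, and suppose that all kernels have bounded diameter. Reinforcement learning bounds the gap between the min-max and max-min values by $\tilde O(\sqrt H)$. We prove that for every convex ambiguity set, with no rectangularity, the gap is $\tilde O(H^{1/4})$, and that a fixed polytope on four states attains this rate. If all hitting times are at most $\tau$, the sharp rate is $\min\{\sqrt\tau,H^{1/4}\}$, up to logarithms. The upper bounds are achieved by explicit deterministic policies, and a single policy achieves the fourth-root rate at all horizons. Convexity is the exact dividing line: every non-convex compact parameter set supports an affine model whose gap has order $\sqrt H$.

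## 1 Introduction

A robust Markov decision process (RMDP) asks for a policy that performs well under every transition kernel in an ambiguity set $\mathcal P$. Often the environment is one fixed unknown kernel, and the controller may use everything it has observed. The *max-min value* is what the controller can then guarantee. The *min-max value* is what it could guarantee if it were told the kernel. Their difference, the *minimax gap*, is the price of having to learn.

Wang, Si, Blanchet and Zhou (2023) show that this price is zero when $\mathcal P$ is convex and S-rectangular, meaning a product over states. They close by asking whether their theory has a counterpart for general-rectangular (also called non-rectangular) adversaries. Such adversaries arise whenever a parameter is shared between states. There are two obstacles.

1. **Loss of dynamic programming.** Their proof applies a minimax theorem inside the Bellman equation, one state at a time. Without rectangularity this equation no longer describes the value. The value is also not convex in the kernel, so convexity of $\mathcal P$ has no evident use.

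2. **The cost of learning.** The controller can instead learn the kernel. Over a horizon $H$, however, transition probabilities can be estimated only to accuracy $H^{-1/2}$, and the worst-case regret of learning has order $\sqrt H$.

We show that convexity alone removes most of this cost, and we determine how much remains.

### 1.1 Results and Methodology

Throughout, the kernels in $\mathcal P$ have diameter at most $D$, as in Theorem 6 of Wang et al. (2023). The symbols $\tilde O$ and $\tilde\Theta$ hide factors polynomial in $\log H$, $D$, and the numbers of states and actions.

**Table 1.** Worst-case minimax gap for a history-dependent controller and a time-homogeneous adversary.

| Ambiguity set | Earlier upper bound | Sharp rate |
|---|---|---|
| Convex, S-rectangular | $0$ | $0$ |
| Convex, general | $\tilde O(\sqrt H)$ | $\tilde\Theta(H^{1/4})$ (Theorems 1–3) |
| Convex, general, hitting times $\le\tau$ | $\tilde O(\sqrt H)$ | $\tilde\Theta(\min\{\sqrt\tau,H^{1/4}\})$ (Theorems 1, 3) |
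| Non-convex | $\tilde O(\sqrt H)$ | $\tilde\Theta(\sqrt H)$, for every non-convex shape (Theorem 4) |

The upper bounds need no action gap, no identifiability condition and no unique worst-case kernel. They rest on two principles.

**Balancing.** Planning with a wrong kernel produces an error that is affine in the true kernel, provided that states are visited as often as planned. On a convex confidence set, several plans can be mixed so that their total error is almost nonnegative under every remaining kernel. This cancels the term of order $\sqrt H$.

**Quota control.** Actual visit counts depend on the true kernel, which spoils the cancellation. We show that $n$ planned visits can be enforced to relative accuracy $\eta$ with only $\tilde O(1/\eta)$ interventions, however slowly the chain mixes. The loss is then of order $\eta\sqrt n+1/\eta$, which is minimized at $\eta=n^{-1/4}$.

### 1.2 Literature Review

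Rectangular RMDPs were developed by Iyengar (2005), Nilim and El Ghaoui (2005) and Wiesemann et al. (2013). The last paper shows that robust evaluation of one policy is strongly NP-hard for convex non-rectangular sets. Grand-Clément et al. (2024) show that dynamic programming in full generality requires rectangularity. Li and Zhou (2026) obtain exact duality by letting the adversary choose a prior on $\mathcal P$. In their terms, we bound how much worse the least favorable prior is than the least favorable single kernel.

The proof of Theorem 6 in Wang et al. (2023) gives a gap of $\tilde O(H^{3/4})$ for fixed $D$. The closest work is Wang and Si (2026). They show, without rectangularity, that policies with sublinear regret are average-reward robust optimal. Regret bounds such as that of Jaksch et al. (2010) then give the square-root rate. They also obtain a constant-order transient value, using the detection delay of a sequential test under a given alternative kernel. Our question is uniform in the kernel at each horizon, and there Theorem 3 rules out a constant.

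Competing with a fixed reward level is also studied as satisficing (Bubeck et al., 2013; Michel et al., 2023). Those bounds depend on reward gaps, and their worst case has square-root order.

Several tools are borrowed. Lemma 2 solves an expected variational inequality in the sense of Zhang et al. (2025) by online gradient descent (Zinkevich, 2003). The same idea underlies forecast hedging (Foster and Hart, 2021). Lemma 4 is the explore-or-exploit argument of Kearns and Singh (2002). Policy 2 adapts rotor walks (Holroyd and Propp, 2010) by adding slack. The lower bounds use standard change-of-measure arguments.

### 1.3 Remark on Paper Organization

Section 2 defines the model and Section 3 states the upper bounds. Section 4 constructs the policies, Section 5 gives the matching counterexamples, and Section 6 concludes. The proofs are in the appendices.

## 2 Robust MDPs: Construction and Definitions

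Let $S$ and $A$ be finite, with $|A|\ge2$, and let $r:S\times A\to[0,1]$. A kernel $p$ assigns a distribution $p_{s,a}$ on $S$ to each pair $(s,a)$. The adversary picks one kernel from a known nonempty compact set $\mathcal P$ and keeps it forever. The controller picks a policy from the class $\Pi_{\mathrm H}$ of randomized history-dependent policies. For an initial distribution $\mu$, put
$$v(\mu,\pi,p)=E^{\pi,p}_\mu\sum_{t\ge0}\gamma^t r(X_t,A_t),\qquad H=\frac1{1-\gamma}.$$

**Definition 1 (Minimax gap).**
$$\Gamma_\gamma(\mu,\mathcal P)=\inf_{p\in\mathcal P}\sup_{\pi\in\Pi_{\mathrm H}}v(\mu,\pi,p)-\sup_{\pi\in\Pi_{\mathrm H}}\inf_{p\in\mathcal P}v(\mu,\pi,p)\ \ge 0.$$

The first term is the value of the finite-dimensional program
$$\min\{\mu\cdot u:\ p\in\mathcal P,\ \ u(s)\ge r(s,a)+\gamma\,p_{s,a}\cdot u\ \text{ for all }s,a\}.\tag{2.1}$$
This is the general-rectangular counterpart of the inf-sup Bellman equation of Wang et al. (2023). The gap measures how accurately it describes the robust optimal value.

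**Definition 2.** The set $\mathcal P$ has *diameter at most* $D\in\mathbb N$ if, for all $p\in\mathcal P$ and $s\ne s'$, some policy reaches $s'$ from $s$ in expected time at most $D$. It has *hitting times at most* $\tau\in[1,\infty]$ if every deterministic stationary policy does so in expected time at most $\tau$. The value $\tau=\infty$ imposes nothing.

We use a classical fact (Puterman, 1994, Chapters 8–9; Bartlett and Tewari, 2009). For a kernel $q$ of diameter at most $D$, there are an optimal gain $g_q\in[0,1]$ and a bias $h_q:S\to[0,D]$ such that
$$g_q+h_q(s)=\max_{a}\{r(s,a)+q_{s,a}\cdot h_q\}.\tag{2.2}$$
Fix a maximizing rule $\sigma_q:S\to A$ and a stationary distribution $d_q$ of the chain with rows $q_{s,\sigma_q(s)}$. Write $g_*=\inf_{q\in\mathcal P}g_q$.

If $1\ge w_0\ge w_1\ge\dots\ge0$ are summable and $a_j\in[0,b]$, then
$$\Big|\sum_j w_j(a_j-a_{j+1})\Big|\le b.\tag{2.3}$$
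To see this, write $w_j=\int_0^1\mathbf 1\{w_j>\lambda\}\,d\lambda$ and telescope. Equations (2.2) and (2.3) give $v(\mu,\pi,q)\le Hg_q+D$ for every $\pi$. Hence, for every policy $\pi$,
$$\Gamma_\gamma(\mu,\mathcal P)\le D+\sup_{p\in\mathcal P}\,[Hg_*-v(\mu,\pi,p)].\tag{2.4}$$

## 3 The Minimax Theorem without Rectangularity

**Theorem 1.** *Let $\mathcal P$ be convex, with diameter at most $D$ and hitting times at most $\tau\in[1,\infty]$. Let $H\ge2$ and put*
$$B=\min\{\sqrt\tau,H^{1/4}\},\qquad L=4\log(2|S||A|H),\qquad \Lambda=D|S|^6|A|^2L^2B+D^3|S|^2|A|L.$$
*There is a universal constant $C$ such that the deterministic Policy 1 satisfies*
$$v(\mu,\pi,p)\ge Hg_*-C\Lambda\qquad\text{for all }\mu\text{ and all }p\in\mathcal P.$$
*In particular, $\Gamma_\gamma(\mu,\mathcal P)\le(C+1)\Lambda=\tilde O(\min\{\sqrt\tau,H^{1/4}\})$.*

For fixed finite $\tau$, the minimax theorem therefore holds up to $O(\log^2H)$, on values of order $H$. The next theorem shows that the fourth-root rate does not require knowing the horizon.

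**Theorem 2.** *Let $\mathcal P$ be convex, with diameter at most $D$. The deterministic Policy 2 satisfies, for all $\mu$, all $p\in\mathcal P$ and all $T\ge1$,*
$$R_T:=Tg_*-E_\mu^{\pi,p}\sum_{t<T}r(X_t,A_t)\le C_0\,T^{1/4}\log^2(T+1),$$
*where $C_0$ is polynomial in $|S|$, $|A|$ and $D$.*

Summation by parts gives
$$Hg_*-v(\mu,\pi,p)=(1-\gamma)\sum_{T\ge1}\gamma^{T-1}R_T.\tag{3.1}$$
Thus Policy 2 is within $\tilde O(H^{1/4})$ of the min-max value for all discount factors at once.

## 4 Rate-Optimal History-Dependent Control

Both policies run in epochs. Each uses a nondecreasing sequence $L_t\ge1$ and a cap $\bar n\in(0,\infty]$, specified below. From now on, $p$ denotes the true kernel.

### 4.1 Plans and Balanced Mixtures

Let $N^0_t(s,a)$ count the plays of $(s,a)$ before time $t$, and put $N_t=\max\{1,N_t^0\}$. Let $\hat p^t$ be the empirical kernel, taken uniform on unplayed pairs. The confidence set $\mathcal C_t$ consists of all $q\in\mathcal P$ with
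$$\Big|\sqrt{q_{s,a}(s')}-\sqrt{\hat p^t_{s,a}(s')}\Big|\le\sqrt{L_t/N_t(s,a)}\qquad\text{for all }s,a,s'.\tag{4.1}$$
If there is no such $q$, put $\mathcal C_t=\mathcal P$. Each constraint confines one coordinate to an interval, so $\mathcal C_t$ is compact and convex. Time $t$ is *accurate* if $p$ satisfies (4.1).

For $q\in\mathcal C_t$, the *plan* of $q$ is to play $\sigma_q$ with visit quotas $x_q=n_qd_q$. Here $n_q$ is the largest number, not exceeding $\bar n$, for which $x_q(s)\le N_t(s,\sigma_q(s))$ for all $s$. Define the one-step error and the total planned error by
$$\theta_q(s)=(p-q)_{s,\sigma_q(s)}\cdot h_q,\qquad \ell_q(p')=\sum_sx_q(s)\,(p'-q)_{s,\sigma_q(s)}\cdot h_q.$$
Then $|\theta_q|\le D$ and $\ell_q(p)=\sum_s x_q(s)\theta_q(s)$.

A *work step* for $q$ is a step at which the policy plays $\sigma_q(X_t)$ in order to execute this plan. Let $\xi_t=h_q(X_{t+1})-p_{X_t,A_t}\cdot h_q$, which has conditional mean zero. By (2.2) and $g_q\ge g_*$, every work step satisfies
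$$g_*-r(X_t,A_t)+\xi_t\le h_q(X_{t+1})-h_q(X_t)-\theta_q(X_t).\tag{4.2}$$

**Lemma 1.** *(a) For fixed $L\ge1$, the probability that $p$ violates (4.1), with $L$ in place of $L_t$, at some time $t\le T$ is at most $2T|S|^2|A|e^{-L}$.*

*(b) Let $t$ be accurate, $L=L_t$, $q\in\mathcal C_t$ and $\lambda\in(0,1]$. Put $x=\lambda x_q$, $n=\lambda n_q$ and $f(s,s')=x(s)q_{s,\sigma_q(s)}(s')$. Then*
$$|x(s)p_{s,\sigma_q(s)}(s')-f(s,s')|\le4\sqrt{Lf(s,s')}+4L,\tag{4.3}$$
$$\sum_sx(s)|\theta_q(s)|\le2D|S|\sqrt{Ln}.\tag{4.4}$$

**Lemma 2 (Balancing).** *There are $M\le|S|^2|A|$ kernels $q_1,\dots,q_M\in\mathcal C_t$ and positive weights $\lambda_i$ summing to one such that*
$$\sum_i\lambda_i\ell_{q_i}(p')\ge-1\qquad\text{for all }p'\in\mathcal C_t.\tag{4.5}$$

We call $(\lambda_i,q_i)$ a *balanced mixture*. This is the only use of convexity.

Each epoch computes a balanced mixture at its start. The epoch *meets its quotas* if it plays each pair $(s,a)$ at least $\sum_i\lambda_ix_{q_i}(s)\mathbf 1\{\sigma_{q_i}(s)=a\}$ times.

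**Lemma 3.** *A finite epoch that meets its quotas either lasts at least $\bar n/2$ steps or increases $\sum_{s,a}\log(1+N^0_t(s,a))$ by at least $1/6$.*

### 4.2 Trips

A *trip* moves the system to a chosen destination through repeated *attempts*. For an attempt beginning at time $t$, call a pair *new* if $N^0_t(s,a)<m_t:=256D^2|S|L_t$. The attempt *succeeds*, and ends, as soon as it reaches the destination or plays a new pair. Otherwise it ends after $2D$ steps. It follows a deterministic rule, found by backward induction, that maximizes the success probability under $\hat p^t$. Attempts continue until the destination is reached.

**Lemma 4.** *An attempt beginning at an accurate time succeeds with conditional probability at least $1/4$. Among attempts begun before time $T$, the number of successes is at most $|S||A|\lceil m_T\rceil$ plus the number of trips begun before $T$.*

### 4.3 The Discounted Policy

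> **Policy 1 (Balanced quotas).** Set $L_t\equiv L$, $\bar n=H/16$ and $b=24|S|^{3/2}\sqrt L\,B$.
>
> At the start $t_0$ of an epoch, compute a balanced mixture and put $w_t=\gamma^{t-t_0}$. For $i=1,\dots,M$, execute plan $i$ as follows.
>
> 1. Set $x=\lambda_ix_{q_i}$, $n=\lambda_in_{q_i}$, $\eta=\min\{1,b/\sqrt n\}$, and $c(s)=0$ for all $s$.
> 2. While some state $s$ has $c(s)<x(s)$:
>    - If $c(X_t)<(1+\eta)x(X_t)$, take a work step for $q_i$ and add $w_t$ to $c(X_t)$.
>    - Otherwise, make a trip to a state $s$ with $c(s)<x(s)$.
>
> *Halt*, and play a fixed action forever, if an epoch ends at a time $t\ge\lceil H\log H\rceil$ or is unfinished after $\lfloor H/2\rfloor$ steps.

Before the halt, $w_t\in[1/2,1]$ and $c(s)\le(1+\eta)x(s)+1$. The main estimate is that few trips are needed.

**Proposition 1.** *Suppose an epoch of Policy 1 starts at an accurate time. Given the history at the start of one of its plans, with probability at least $1-2|S|^2e^{-L}$ that plan begins at most $277|S|^3LB$ trips.*

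### 4.4 The Horizon-Free Policy

Policy 1 cancels the planning errors at the end of each epoch. For a guarantee at every time, all quotas must fill at the same pace.

> **Policy 2 (Balanced flows).** Set $L_t=4\log(2|S||A|(t+2))$ and $\bar n=\infty$.
>
> At the start $t_0$ of an epoch, compute a balanced mixture. Form the $J=M|S|$ *nodes* $j=(i,s)$. For $j=(i,s)$ and $j'=(i',s')$, put
> $$x(j)=\lambda_ix_{q_i}(s),\qquad f(j,j')=x(j)\,(q_i)_{s,\sigma_{q_i}(s)}(s')\,\mathbf 1\{i'=i\}.$$
> Let $n=\sum_jx(j)$, $k=3J+n^{1/4}$ and $F(j,j')=f(j,j')+k$. Keep counters $c(j,j')$, initially zero, and write $u=c/F$. Start at node $(1,X_{t_0})$ and repeat the following until $u\ge1$ everywhere.
>
> 1. At node $j=(i,s)$, take a work step for $q_i$, observe $s'$, and set $j'=(i,s')$.
> 2. If $u(j,j')>\min u(j,\cdot)+1/k$, *redirect*: replace $j'$ by a minimizer of $u(j,\cdot)$, and make a trip to its state if necessary.
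> 3. Add one to $c(j,j')$ and move to node $j'$.

Write $c(j)=\sum_{j'}c(j,j')$.

**Proposition 2.** *(a) Throughout an epoch of Policy 2, $c(j)\le3(x(j)+kJ)$ for all $j$. At each moment there is $\rho\in[0,2]$ such that*
$$0\le c(j)-\rho\,x(j)\le 3Jx(j)/k+3kJ\qquad\text{for all }j.$$

*(b) If the epoch starts at an accurate time $t_0$, its conditional expected number of redirections is $O(kJ^2L_{t_0})$.*

**Remark 1 (Computation).** Neither policy computes $g_*$ or solves (2.1). By the proof of Lemma 2, a balanced mixture at time $t$ needs $\mathrm{poly}(|S|,|A|,D,t)$ solutions of ordinary MDPs and as many projections onto the intersection of $\mathcal P$ with a box.

## 5 Sharpness: Counterexamples

### 5.1 Convex Adversaries

The states are $(z,y)\in\{\pm1\}^2$, where $z$ is a region and $y$ is a reward bit. The actions are $a\in\{-1,0,1\}$, and
$$r((z,y),a)=\frac{1+y}4+\frac{|a|}2.$$
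Action $0$ moves to a uniformly random state. For $a=\pm1$ and $y'=\pm1$, let
$$p_{(z,y),a}(-z,y')=\frac{\varepsilon+zu}2,\qquad p_{(z,y),a}(z,y')=\frac{1-\varepsilon-zu+y'(zw+au)}2.$$
For $\tau\in[32,\infty]$, let $\mathcal P_\tau$ be the polytope of these kernels with
$$4/\tau\le\varepsilon\le1/8,\qquad|u|\le\varepsilon/2,\qquad|w|\le\varepsilon.$$
Action $0$ shows that the diameter is at most $4$. Every transition probability is at least $1/\tau$, so the hitting times are at most $\tau$.

**Theorem 3.** *For uniform $\mu$, all $\tau\in[32,\infty]$ and all $H\ge64$,*
$$\Gamma_\gamma(\mu,\mathcal P_\tau)\ge\frac{\min\{\sqrt\tau,H^{1/4}\}}{5120}-1.$$

The sign of $u$ determines the better action. But $u$ also shifts the time spent in the two regions, and for a suitable $w$ this shift cancels the benefit of choosing correctly. The controller must then find the sign of $u$ merely to reach the min-max value.

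The fixed polytope $\mathcal P_\infty$ thus has gap $\tilde\Theta(H^{1/4})$. By (2.4) and (3.1), the bound in Theorem 2 cannot be improved to $o(T^{1/4})$, even with randomization.

### 5.2 Non-Convex Adversaries

Call $\mathcal P$ an *affine model over* $\Theta\subset\mathbb R^k$ if it is the image of $\Theta$ under an affine map.

**Theorem 4.** *Let $\Theta\subset\mathbb R^k$ be compact, with at least two points. Let $H\ge64$ and let $\mu$ be uniform.*

1. *If $\Theta$ is convex, every affine model over $\Theta$ of diameter at most $D$ has gap $\tilde O(H^{1/4})$. One such model, with four states, three actions and $D=4$, has gap at least $H^{1/4}/5120-1$.*
2. *If $\Theta$ is not convex, some affine model over $\Theta$, with two states, $2k$ actions and hitting times at most $4$, has gap at least $c_\Theta\sqrt H$. Here $c_\Theta>0$ does not depend on $H$. The bound persists if the adversary chooses the parameter separately at each state, which is the S-rectangular case.*

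The second rate is also sharp. Theorem 2 of Jaksch et al. (2010) gives a policy whose $T$-step regret in any MDP of diameter at most $D$ is at most $34D|S|\sqrt{|A|T\log(T/\delta)}$ with probability at least $1-\delta$, for $T>1$. With $\delta=1/H$, equations (2.4) and (3.1) give a gap of $\tilde O(\sqrt H)$.

## 6 Conclusion and Future Works

For a history-dependent controller facing a time-homogeneous adversary, convexity and rectangularity play different roles. Convexity lowers the worst-case minimax gap from $\sqrt H$ to $H^{1/4}$, and to polylogarithmic order when hitting times are bounded. Adding S-rectangularity removes the rest. Two questions remain.

- What is the correct dependence on $|S|$, $|A|$ and $D$, and are the logarithms needed? We have not optimized these factors.
- Does the fourth-root rate survive under a bound on the span of $h_q$ alone? Our trips use the diameter.

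# Appendices

## A Proofs of Auxiliary Results

### A.1 Proof of Lemma 1

(a) Generate the successors of each pair from its own i.i.d. sequence. The Bernoulli relative entropy satisfies $\mathrm{kl}(\alpha,\beta)\ge(\sqrt\alpha-\sqrt\beta)^2$. By Chernoff's bound, each constraint therefore fails with probability at most $2e^{-L}$ at each positive sample size. With no samples the constraint is vacuous. Take a union bound over triples $(s,a,s')$ and sample sizes up to $T$.

(b) Fix $s$. Write $p,q$ for the two rows at $(s,\sigma_q(s))$, and $N\ge x(s)$ for the value of $N_t$ there. Coordinatewise, $|\sqrt p-\sqrt q|\le2\sqrt{L/N}$, so
$$|p-q|\le2\sqrt{L/N}\,(\sqrt p+\sqrt q)\le4\sqrt{qL/N}+4L/N.$$
Multiplying by $x(s)$ gives (4.3).

The first inequality also gives $\|p-q\|_1\le4\sqrt{|S|L/N}$. Since $|\theta_q(s)|\le\frac D2\|p-q\|_1$, we get $x(s)|\theta_q(s)|\le2D\sqrt{|S|Lx(s)}$. Cauchy–Schwarz gives (4.4). ∎

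### A.2 Proof of Lemma 2

Write $\ell_q(p')=\langle G_q,p'-q\rangle$. Since $n_q\le t+|S|$, we have $\|G_q\|_2\le G:=D\sqrt{|S|}\,(t+|S|)$.

Start from any $q^1\in\mathcal C_t$, and let $q^{j+1}$ be the Euclidean projection of $q^j-G^{-2}G_{q^j}$ onto $\mathcal C_t$. Projection onto a convex set is nonexpansive, so for every $p'\in\mathcal C_t$,
$$\|q^{j+1}-p'\|_2^2\le\|q^j-p'\|_2^2+2G^{-2}\ell_{q^j}(p')+G^{-2}.$$
Sum over $j\le I:=\lceil2|S||A|G^2\rceil$ and use $\|q^1-p'\|_2^2\le2|S||A|$. This gives $I^{-1}\sum_j\ell_{q^j}(p')\ge-1$.

Affine functions of a kernel form a space of dimension $|S||A|(|S|-1)+1$. By Carathéodory's theorem, the average equals a convex combination of at most $|S||A|(|S|-1)+2\le|S|^2|A|$ of its terms. ∎

### A.3 Proof of Lemma 3

If the plans with $n_{q_i}=\bar n$ have total weight at least $1/2$, the epoch lasts at least $\bar n/2$ steps.

Otherwise, let $\alpha(s,a)\in[0,1]$ be the total quota of $(s,a)$ divided by $N_{t_0}(s,a)$, where $t_0$ is the start of the epoch. Each plan with $n_q<\bar n$ has a state with $x_q(s)=N_{t_0}(s,\sigma_q(s))$. Hence $\sum\alpha\ge1/2$. Since $1+N^0_{t_0}\le2N_{t_0}$, the increase is at least
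$$\sum\log(1+\alpha/2)\ge\sum\alpha/3\ge1/6.\qquad∎$$

### A.4 Proof of Lemma 4

By Markov's inequality, some policy succeeds under $p$ with probability at least $1/2$. The success probability of any policy depends only on the rows of pairs that are not new. At an accurate time, those rows satisfy
$$\|p_{s,a}-\hat p^t_{s,a}\|_1\le2\sqrt{|S|L_t/m_t}=\frac1{8D}.$$
Coupling for $2D$ steps shows that each policy's success probabilities under $p$ and $\hat p^t$ differ by at most $1/8$. The chosen rule therefore succeeds with probability at least $1/2-2/8=1/4$.

Every success either completes a trip or plays a pair whose current count is below $m_T$. This proves the second claim. ∎

## B Proofs for the Discounted Policy

### B.1 Proof of Proposition 1

Write $P(s,s')$ and $Q(s,s')$ for the transition probabilities of $\sigma_{q_i}$ under $p$ and $q_i$. Put $f(s,s')=x(s)Q(s,s')$. By stationarity, $f$ is a *circulation*: its row sums equal its column sums. Let $c(s,s')$ be the total weight of this plan's work steps from $s$ to $s'$ so far.

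**Step 1: concentration.** Freedman's (1975) inequality states the following. If a martingale starts at zero, has increments bounded by $1$, and has total predictable variation at most $V$, then its absolute value ever exceeds $\sqrt{2VL}+L$ with probability at most $2e^{-L}$.

Apply it to $c(s,s')-c(s)P(s,s')$. Since $c(s)\le2x(s)+1$, inequality (4.3) bounds the variation by $4f(s,s')+17L$. It also gives $c(s)|P-Q|(s,s')\le8\sqrt{Lf(s,s')}+9L$. So with probability at least $1-2|S|^2e^{-L}$, throughout the execution,
$$|c(s,s')-c(s)Q(s,s')|\le11\sqrt{Lf(s,s')}+16L\qquad\text{for all }s,s'.\tag{B.1}$$
We work on this event.

**Step 2: a potential that trips decrease.** Suppose $K\ge1$ trips with destination $s_0$ are begun. Freeze the counters at the moment when the last one begins. For $x(s)>0$, put
$$\rho(s)=\frac{c(s)}{x(s)},\qquad\psi(s)=\min\Big\{1,\max\Big\{0,\frac{\rho(s)-1}{\eta}\Big\}\Big\}.$$
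For $x(s)=0$, put $\psi(s)=1$ and $\rho(s)=1+\eta$. In both cases $c(s)=\rho(s)x(s)$.

We have $\psi(s_0)=0$. Counters never decrease, so every trip so far, including the one now beginning, starts at a state with $\psi=1$.

Regard each work step and each completed trip as one move, weighted by $w_t$ at its start. Apply (2.3) to $\psi$ along these moves. Every trip contributes a nonnegative amount, and each of the $K-1$ completed trips to $s_0$ contributes at least $1/2$. Therefore
$$\frac{K-1}2\le1+\sum_{s,s'}c(s,s')\big(\psi(s')-\psi(s)\big).\tag{B.2}$$

**Step 3: an energy estimate.** Let
$$\mathcal E=\sum_{s,s'}f(s,s')\big(\psi(s')-\psi(s)\big)^2,\qquad\Phi(\zeta)=\zeta+\eta\zeta^2/2.$$
With $\psi=\psi(s)$ and $\psi'=\psi(s')$,
$$\rho(s)(\psi'-\psi)\le(1+\eta\psi)(\psi'-\psi)=\Phi(\psi')-\Phi(\psi)-\frac\eta2(\psi'-\psi)^2.$$
The inequality is an equality when $1\le\rho(s)\le1+\eta$. If $\rho(s)<1$, it holds because $\psi=0\le\psi'$. If $\rho(s)>1+\eta$, it holds because $\psi=1\ge\psi'$.

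Multiply by $f(s,s')$ and sum. The $\Phi$ terms cancel because $f$ is a circulation, so
$$\sum_{s,s'}c(s)Q(s,s')\big(\psi(s')-\psi(s)\big)\le-\frac\eta2\mathcal E.$$
By (B.1) and Cauchy–Schwarz, replacing $c(s)Q(s,s')$ with $c(s,s')$ adds at most
$$11|S|\sqrt{L\mathcal E}+16|S|^2L\le\frac\eta4\mathcal E+\frac{137|S|^2L}\eta.$$
Now (B.2) gives
$$\frac{K-1}2+\frac\eta4\mathcal E\le\frac{138|S|^2L}\eta.\tag{B.3}$$
In particular, $K\le277|S|^2L/\eta$. There are $|S|$ destinations, so it remains to show that $1/\eta\le B$ whenever a trip occurs.

**Step 4: the two regimes.** If $B=H^{1/4}$, then $n\le H$ and $b\ge B$ give $1/\eta\le B$.

Suppose $B=\sqrt\tau$. For a nonempty proper subset $U$ of $S$, let $e(s)\le\tau$ be the expected time to leave $U$ under $Q$, with $e=0$ outside $U$. Then $e-Qe=1$ on $U$, and $(e-Qe)(s)\ge-\tau Q(s,U)$ outside $U$. Stationarity gives $\sum_sx(s)(e-Qe)(s)=0$, so $x(U)\le\tau f(U^c,U)$. Adding the same bound for $U^c$ shows that the total flow across any cut is at least $n/\tau$.

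List the distinct values of $\psi$ as $0=\psi_0<\dots<\psi_m=1$, where $m<|S|$. Using the cuts between consecutive values,
$$\mathcal E\ge\frac n\tau\sum_{l=1}^m(\psi_l-\psi_{l-1})^2\ge\frac n{|S|\tau}.$$
By (B.3), $\eta^2n\le552|S|^3L\tau<b^2$. The definition of $\eta$ then forces $\eta=1$, and $B\ge1$. ∎

### B.2 Proof of Theorem 1

All implied constants are universal. The policy halts by time $T'=\lceil H\log H\rceil+\lfloor H/2\rfloor\le2H^2$.

**The good event.** Let $I_l=0$ if the $l$th attempt begins at an accurate time, runs for all $2D$ steps, and fails. Let $I_l=1$ otherwise, including when there is no $l$th attempt. By Lemma 4, $I_l=1$ with conditional probability at least $1/4$. The Azuma–Hoeffding inequality gives
$$P\Big(\sum_{l\le k}I_l\le k/8\Big)\le e^{-k/32}.$$

Let $\mathcal G$ be the event on which:

- every time $t\le T'$ is accurate;
- every plan obeys the trip bound of Proposition 1;
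- $k\le8\sum_{l\le k}I_l+32L$ for every $k\le T'$.

There are at most $T'|S|^2|A|$ plans. By Lemma 1(a) and a union bound,
$$P(\mathcal G^c)\le5T'|S|^4|A|e^{-L}\le1/H.$$

**Counting on $\mathcal G$.** A finished epoch meets its quotas, because $w_t\le1$. By Lemma 3, the number of epochs is at most
$$6|S||A|\log(1+T')+32T'/H+1=O(|S||A|L).$$
There are therefore $O(|S|^3|A|^2L)$ plans and $O(|S|^6|A|^2L^2B)$ trips.

At most one attempt is interrupted by the halt. By Lemma 4 and the third property of $\mathcal G$, the number of attempts is $O(|S|^6|A|^2L^2B+D^2|S|^2|A|L)$. The total time spent in trips is thus $O(\Lambda)$.

In one epoch, the work steps have total weight at most $2\bar n+M|S|$. Since $w_t\ge1/2$, they number at most $H/4+2|S|^3|A|$. If an epoch can be left unfinished on $\mathcal G$, then
$$\lfloor H/2\rfloor\le H/4+O(\Lambda).$$
In that case $H=O(\Lambda)$, and the theorem follows from $v\ge0$ and $g_*\le1$. We may therefore assume that every epoch finishes on $\mathcal G$.

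**The loss.** Set $\xi_t=0$ outside work steps, and let
$$Y=\sum_t\gamma^t\big(g_*-r(X_t,A_t)+\xi_t\big).$$
Then $EY=Hg_*-v(\mu,\pi,p)$. Always $Y\le(1+D)H$, so $\mathcal G^c$ contributes at most $1+D$ to $EY$.

On $\mathcal G$, the steps after the halt contribute at most $\gamma^{H\log H}H\le1$, and the trips contribute $O(\Lambda)$. For work steps, use (4.2). By (2.3), the bias terms contribute at most $D$ for each consecutive run of work steps within one plan. The number of runs is at most the number of trips plus the number of plans, so these terms total $O(\Lambda)$.

Only the $\theta$ terms remain. When plan $i$ finishes, $x\le c\le(1+\eta)x+1$. By (4.4) and $\eta\sqrt n\le b$,
$$-\sum_sc(s)\theta_{q_i}(s)\le-\lambda_i\ell_{q_i}(p)+2D|S|\sqrt L\,b+D|S|\le-\lambda_i\ell_{q_i}(p)+49D|S|^3LB.$$
All plans of an epoch share the discount factor $\gamma^{t_0}$, and $p\in\mathcal C_{t_0}$. By (4.5), the $\theta$ terms of that epoch contribute at most $1+49MD|S|^3LB$. Their sum over epochs is $O(\Lambda)$.

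Hence $EY=O(\Lambda)$. The bound on the gap follows from (2.4). ∎

## C Proofs for the Horizon-Free Policy

### C.1 Proof of Proposition 2

(a) Let $\rho(j)=\min u(j,\cdot)$, which is nondecreasing in time. An entry of row $j$ is incremented only when it is at most $\rho(j)+1/k$. It then grows by at most $1/k$, since $F\ge k$. Thus
$$\rho(j)\le u(j,j')\le\rho(j)+2/k.\tag{C.1}$$

Let $\beta<\alpha$ be consecutive distinct values of $\rho(\cdot)$, and let $U=\{j:\rho(j)\ge\alpha\}$. The counters record a walk on the nodes, so $c(U,U^c)\le c(U^c,U)+1$. Since $F$ is a circulation, $F(U,U^c)=F(U^c,U)\ge k$. By (C.1),
$$\alpha F(U,U^c)\le(\beta+2/k)F(U,U^c)+1,$$
so $\alpha-\beta\le3/k$.

Put $\rho=\min_j\rho(j)$. All entries of $u$ then lie in $[\rho,\rho+3J/k]$. The stopping rule gives $\rho\le2$, and $k\ge3J$ gives $u\le3$. The claims follow from $c(j)=\sum_{j'}u(j,j')(f(j,j')+k)$.

(b) Put $L=L_{t_0}$ and fix a node $j$. Write $f_l,F_l,c_l,u_l$ for the entries of its row. Define
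$$\bar x=\sum_lF_l=x(j)+kJ,\qquad\bar u=\frac{c(j)}{\bar x},\qquad W=\sum_lF_l(u_l-\bar u)^2=\sum_l\frac{c_l^2}{F_l}-\frac{c(j)^2}{\bar x}.$$
Incrementing $c_l$ increases $W$ by at most $2(u_l-\bar u)+1/F_l$.

Let $R$ count the redirections from $j$. A redirection replaces the observed successor $l$ by a node $l'$ with $u_{l'}<u_l-1/k$ and $1/F_{l'}\le1/k$. So at each departure from $j$, with $l$ the observed successor,
$$\Delta W+\Delta R/k\le2(u_l-\bar u)+1/F_l.\tag{C.2}$$

The observed successor has a fixed conditional law $(\tilde p_l)$ determined by $p$. Put $a_l=\bar x\tilde p_l-F_l$. By (4.3),
$$|a_l|\le4\sqrt{Lf_l}+4L+k(J\tilde p_l+1).$$
We have $\sum_lF_l(u_l-\bar u)=0$, and $|u_l-\bar u|\le2/k$ by (C.1). Cauchy–Schwarz on the square-root term gives
$$2\bar x\sum_l\tilde p_l(u_l-\bar u)=2\sum_la_l(u_l-\bar u)\le8\sqrt{LJW}+\frac4k(4LJ+2kJ)\le W+40LJ.$$
Also, since $F_l=f_l+k$ and $k\ge1$,
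$$\bar x\sum_l\frac{\tilde p_l}{F_l}=\sum_l\Big(1+\frac{a_l}{F_l}\Big)\le11LJ.$$

Let $Z=W+R/k+51LJ$. By (C.2), the conditional mean of $Z$ after one more departure from $j$ is at most $(1+1/\bar x)Z$. By part (a), there are at most $3\bar x$ departures. The final value of $Z$ therefore has mean at most $51e^3LJ$, so $ER\le51e^3kLJ$. Summing over the $J$ nodes proves (b). ∎

### C.2 Proof of Theorem 2

In this proof, $O(\cdot)$ hides factors polynomial in $|S|$, $|A|$ and $D$. Call an epoch *good* if it starts at an accurate time. By Lemma 1(a), time $t$ is inaccurate with probability at most $(t+2)^{-3}$.

A finished epoch has $c(j)\ge x(j)$ for all $j$, so it meets its quotas. By Lemma 3, at most $6|S||A|\log(1+T)+1$ epochs begin before $T$. An epoch starting at $t$ has $n\le t+|S|$ and $J\le|S|^3|A|$. For $t<T$ it has $k=O(T^{1/4})$.

**Epochs that are not good.** By Proposition 2(a), an epoch starting at time $t$ has $O(t+1)$ work steps, and at most as many redirections. The expected totals over all epochs that are not good are
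$$O\Big(\sum_t(t+1)(t+2)^{-3}\Big)=O(1).$$
Each such work step loses at most $1$.

**Redirections and trips.** By Proposition 2(b), the expected number of redirections in epochs begun before $T$ is $O(T^{1/4}\log^2(T+1))$.

By Lemma 4, the expected number of attempts begun at accurate times before $T$ is at most four times the expected number of their successes. The expected number begun at inaccurate times is at most $\sum_t(t+2)^{-3}\le1$. The second part of Lemma 4 now shows that the expected time spent in trips before $T$ is $O(T^{1/4}\log^2(T+1))$. Each of these steps loses at most $1$.

**Work steps of good epochs.** Sum (4.2) over these steps before $T$. The $\xi_t$ terms have mean zero. The bias terms telescope between redirections, so they contribute at most $D$ per redirection and $D$ per epoch.

For $j=(i,s)$, write $\theta(j)=\theta_{q_i}(s)$. By (4.5), $\sum_jx(j)\theta(j)\ge-1$. Applying (4.4) to each $x_{q_i}$ and then Jensen's inequality gives
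$$\sum_jx(j)|\theta(j)|\le2D|S|\sqrt{L_Tn}.$$
Proposition 2(a) shows that, after any number of work steps of the epoch,
$$-\sum_jc(j)\theta(j)\le2+\frac{6JD|S|\sqrt{L_Tn}}k+3kJ^2D=O\big(T^{1/4}\log(T+1)\big),$$
where we used $k\ge n^{1/4}$. Summing over the $O(\log(T+1))$ epochs completes the proof. ∎

## D Proofs for Section 5

### D.1 Proof of Theorem 3

**The min-max value.** Under $a=\pm1$, the next state $(z',y')$ satisfies
$$Ey'=zw+au,\qquad Ez'=(1-2\varepsilon)z-2u.$$
Define $V(z,y)=y/4+\alpha z+\beta$, where
$$\alpha=\frac{\gamma w}{4(1-\gamma+2\gamma\varepsilon)},\qquad\beta=H\Big(\frac34+\frac{\gamma|u|}4-2\gamma\alpha u\Big).$$
Since $|w|\le\varepsilon$, we have $|\alpha|\le1/8$, and hence $\beta\ge3H/4$.

Let $\Delta(s,a)=V(s)-r(s,a)-\gamma\,p_{s,a}\cdot V$. Substitution gives
$$\Delta(s,a)=\frac{\gamma(|u|-au)}4\quad(a=\pm1),\qquad\Delta(s,0)=\alpha z+\frac\beta H-\frac14\ge\frac38.$$
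Thus $\min_a\Delta(s,a)=0$, and $V$ is the optimal value function. For uniform $\mu$ and any policy $\pi$, telescoping gives
$$v(\mu,\pi,p)=\beta-\sum_t\gamma^tE\,\Delta(X_t,A_t).\tag{D.1}$$
The min-max value is therefore $3H/4$, attained at $u=0$.

**Two kernels that are hard to distinguish.** Put $\varepsilon=\max\{4/\tau,H^{-1/2}\}\le1/8$. Let $p^\pm\in\mathcal P_\tau$ have this $\varepsilon$ and $(u,w)=\pm(\varepsilon^{3/2},\varepsilon)$. For both kernels,
$$\beta-\frac{3H}4=\frac{\gamma\varepsilon^{3/2}}{4(1-\gamma+2\gamma\varepsilon)}\le\frac{\sqrt\varepsilon}8\le1.$$
Under $p^+$, every action other than $+1$ has $\Delta\ge\varepsilon^{3/2}/4$. Under $p^-$, the same holds for every action other than $-1$.

The two kernels agree on action $0$. In any other row, the two region-changing probabilities are at least $\varepsilon/4$, and each differs by $\varepsilon^{3/2}$ between the kernels. The remaining two are at least $1/4$, and each differs by at most $2\varepsilon$. Hence
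$$\mathrm{KL}(p^+_{s,a}\,\|\,p^-_{s,a})\le\chi^2(p^+_{s,a}\,\|\,p^-_{s,a})\le8\varepsilon^2+32\varepsilon^2=40\varepsilon^2.$$

Fix any $\pi\in\Pi_{\mathrm H}$ and any $t\le1/(80\varepsilon^2)$. By the chain rule and Pinsker's inequality, the two laws of $A_t$ are within $1/2$ in total variation. Thus
$$P^+(A_t\ne1)+P^-(A_t\ne-1)\ge1/2.$$
Moreover, $t\le H/80$, so $\gamma^t\ge1/2$. There are at least $1/(80\varepsilon^2)$ such integers $t\ge0$. The two sums in (D.1), for $p^+$ and $p^-$, therefore total at least
$$\frac1{80\varepsilon^2}\cdot\frac12\cdot\frac12\cdot\frac{\varepsilon^{3/2}}4=\frac{\varepsilon^{-1/2}}{1280}.$$
It follows that
$$\min_\pm v(\mu,\pi,p^\pm)\le\frac{3H}4+1-\frac{\varepsilon^{-1/2}}{2560}.$$
Finally, $\varepsilon^{-1/2}\ge\frac12\min\{\sqrt\tau,H^{1/4}\}$. ∎

### D.2 Proof of Theorem 4

**Part 1.** An affine image of a convex set is convex, so the upper bound is Theorem 1.

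For the lower bound, take $\tau=\infty$ in Appendix D.1. That proof applies unchanged to the segment $[p^-,p^+]$, whose midpoint has $u=0$. Every compact convex set with at least two points can be mapped affinely onto this segment.

**Part 2.** Since $\Theta$ is not convex, some finite convex combination $\sum_l\nu_l\vartheta_l$ of its points lies outside it. After translating and rescaling, assume that this combination is $0$ and that $\Theta\subset[-1,1]^k$. By compactness,
$$c=\min_{\vartheta\in\Theta}\|\vartheta\|_\infty\in(0,1].$$

Take states $y=\pm1$, rewards $(1+y)/2$, and actions $a\in\{\pm e_1,\dots,\pm e_k\}$. With $\delta=c/(4\sqrt H)$, let
$$p^\vartheta_{y,a}(y')=\frac{1+\delta y'\langle a,\vartheta\rangle}2.$$
All these probabilities are at least $1/4$, so the hitting times are at most $4$. We have
$$v(\mu,\pi,p^\vartheta)=\frac H2+\frac{\gamma\delta}2\sum_t\gamma^tE_\vartheta\langle A_t,\vartheta\rangle.$$
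A controller that knows the kernel can always choose an action with inner product at least $c$. The min-max value is therefore at least $H/2+\gamma\delta cH/2$. This remains true when each state has its own parameter.

Now fix any policy. Under the reference kernel $p^0$, we have $\sum_l\nu_lE_0\langle A_t,\vartheta_l\rangle=0$. The relative entropy of each row of $p^\vartheta$ with respect to $p^0$ is at most $\delta^2$. The chain rule and Pinsker's inequality give
$$\sum_l\nu_lE_{\vartheta_l}\langle A_t,\vartheta_l\rangle\le\delta\sqrt{2t}.$$
Since $\sum_t\gamma^t\sqrt t\le H^{3/2}$,
$$\min_lv(\mu,\pi,p^{\vartheta_l})\le\frac H2+\frac{\gamma\delta H}2\,\delta\sqrt{2H}\le\frac H2+\frac{\gamma\delta cH}4.$$
The kernels $p^{\vartheta_l}$ belong to both versions of the ambiguity set. In either version, the gap is at least $\gamma\delta cH/4\ge c^2\sqrt H/32$. ∎
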